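# ADDITIVE EXACT AUXILIARY FUNCTIONS WITH THE SMALLEST SINGULAR SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine where an exact auxiliary function $f(x)+yB(g(x))$ has to be nondifferentiable. We consider inequality constrained problems whose Lagrange function has a saddle point with at least $k$ positive multipliers. For this class we construct convex exterior penalty functions $B$ that are exact for all large $y$ and smooth except at feasible constraint values with at least $k$ active constraints. No smaller singular set serves the whole class. For linear programs with a unique solution, only the vertices need be singular. If $B$ is 1-Lipschitz and its curvature is at most $\kappa>1$ divided by the distance to the singular set, then one function attains the least worst-case penalty threshold, for every multiplier vector, within the factor $(\kappa+1)/(\kappa-1)$. For exterior penalty functions we also find the order of this threshold for each higher finite order of smoothness.

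**Key words:** exact auxiliary function, mixed penalty function, singular set, polar function, least penalty parameter.

**1. Introduction.** Consider the problem

$$\text{minimize } f(x)\ \text{ subject to } x\in X=\{x\in R^n\mid g(x)\le 0\},\tag{1}$$

where $f:R^n\to R$ and $g:R^n\to R^m$ are continuous. Let $X_*\neq\emptyset$ be its solution set and $f_*$ its optimal value. In all statements about (1) we assume that the Lagrange function has a saddle point $[x_*,w_*]$, so that $w_*\ge0$ and

$$f(x)+\langle w_*,g(x)\rangle\ge f_*\quad\forall x\in R^n.\tag{2}$$

We write $K=R^m_-$ for the nonpositive orthant, $\|\cdot\|$ for the Euclidean norm, and $z_+=\max(z,0)$, $z_-=\min(z,0)$. The $k$-th largest component of $w$ is $w_{(k)}$, and $\chi_I$ is the indicator vector of an index set $I$.

Following Evtushenko and Zhadan (1990), we call

$$H(x,y)=f(x)+yB(g(x)),\qquad y>0,\tag{3}$$

an exact auxiliary function (EAF) for a given $y$ if its set of global minimizers on $R^n$ is $X_*$.

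**Definition.** A continuous function $B:R^m\to R$ is *admissible* if $B(0)=0$ and $B\le0$ on $K$. It is a *strict exterior* penalty function if it vanishes on $K$ and is positive elsewhere. Its *singular set* consists of the points at which it is not differentiable.

For $1\le k\le m$ we introduce the following set of codimension $k$:

$$\Sigma_k=\{z\in K\mid\text{at least $k$ components of $z$ are zero}\}.$$

Exact penalty functions go back to Eremin (1967) and Zangwill (1967); see Burke (1991) and Dolgopolik (2016a) for the later theory. In general they must be nondifferentiable at the solution (Bertsekas, 1975). The usual choices $B(z)=\|z_+\|_p$ are singular on the whole boundary $\Sigma_1$ of $K$. Evtushenko and Zhadan asked that the set of exact parameters be as broad as possible. Among their examples is the mixed penalty function of Charalambous (1976),

$$B(z)=\begin{cases}-\left(\sum_i|z_i|^{-p}\right)^{-1/p},& z<0,\\ \|z_+\|_p,&\text{otherwise},\end{cases}\qquad 1<p<\infty,\tag{4}$$

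which they showed to be exact for $\|w_*\|_{p/(p-1)}<y<\|w_*\|_{p/(p+1)}$.

This interval is nonempty only when at least two multipliers are positive. The reason is that (4) is differentiable off $\Sigma_2$: near a point with $z_1=0$ and all other components negative, it equals $z_1(1+\sum_{i\ge2}|(z_1)_-/z_i|^p)^{-1/p}$. Thus a second positive multiplier allows a smaller singular set. We ask how far this can be continued, and what it costs in the breadth of the parameter set.

Section 2 shows that $\Sigma_k$ is unavoidable for the class of problems with $k$ positive multipliers. It also shows that a mixed penalty function serving all such problems cannot get beyond $\Sigma_2$. In Section 3 we reach $\Sigma_k$ with a convex exterior function and prove that its parameter set is nearly optimal. Section 4 treats higher smoothness, and Section 5 treats solutions at a vertex.

We know of no earlier convex exact penalty function $B$ with a singular set smaller than $\Sigma_2$. The differentiable exact penalty functions of Fletcher (1970) and Estrin et al. (2020) use derivatives of $f$ and $g$ and need not preserve convexity. The function of Huyer and Neumaier (2003) uses an extra variable, and Dolgopolik (2016b) reduced its exactness to that of a standard nonsmooth penalty. For $m=2$, the function $z_1+z_2+\|z\|$ of Rvachev and Fischer–Burmeister (see Shapiro, 2007; Fischer, 1992) is analytic off $\Sigma_2$. Related geometric work includes the smoothing of a polytope that retains parts of its facets (Ghomi, 2004) and the optimal uniform smoothing of sublinear functions (Samakhoana and Grimmer, 2025).

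We use two elementary facts. First, let $B$ be a strict exterior penalty function and suppose that

$$\langle w_*,z\rangle\le y_0B(z)\quad\forall z\in R^m.\tag{5}$$

Then (3) is an EAF for every $y>y_0$, because $H=f$ on $X$ and $H\ge f_*+(y-y_0)B(g(x))$ by (2). This is the Minkowski–Mahler argument of Evtushenko and Zhadan.

Second, for $w\ge0$, $w\ne0$, consider the linear program

$$\text{minimize } -\langle w,x\rangle\ \text{ subject to } x\le0,\tag{6}$$

whose multiplier vector is $w$. For an admissible $B$, let $Y(B,w)$ be the set of all $y$ for which (3) is an EAF for (6). Since $x=0$ solves (6), we have

$$\langle w,z\rangle\le yB(z)\quad\forall z\in R^m,\ \forall y\in Y(B,w).\tag{7}$$

Our bounds on the parameter set are proved for (6). They therefore limit any guarantee that holds for all problems with a given multiplier vector.

**2. Unavoidable singular points.** In this section $B$ need not be convex or homogeneous.

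**Theorem 1.** *Let $B$ be admissible.*

*i) If $Y(B,\chi_I)$ contains at least two points for every set $I$ of $k$ indices, then the singular set of $B$ contains $\Sigma_k$.*

*ii) Let $m\ge2$. If $Y(B,w)\ne\emptyset$ for all $w>0$ and $B$ takes a negative value, then the singular set contains $\Sigma_2$.*

*iii) Let $m\ge3$. If $Y(B,w)\neq\emptyset$ for all $w>0$, then $B$ is not real analytic on $R^m\setminus\Sigma_3$.*

**Proof.** i) Let $z\in K$ vanish on a set $I$ of $k$ indices. By (7), two different multiples of $\langle\chi_I,\cdot\rangle$ are minorants of $B$. Both vanish at $z$, and $B(z)\le0$. Hence both touch $B$ at $z$, which excludes differentiability.

ii) Let $C$ be the set of all $u\ge0$ with $\langle u,\cdot\rangle\le B$. It is closed, and it is bounded because $u_i\le B(e_i)$, where $e_i$ is the $i$-th unit vector. It does not contain $0$. By (7), it meets the ray through every $w>0$. Letting $w\to e_i$, we obtain $a_ie_i\in C$ with $a_i>0$. If $z\in K$ and $z_i=z_j=0$ with $i\ne j$, then the minorants given by $a_ie_i$ and $a_je_j$ both touch $B$ at $z$.

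iii) Otherwise $B$ is differentiable at $(0,0,-1,\dots,-1)$. By ii), it is nonnegative, and so it vanishes on $K$. The set $R^m\setminus\Sigma_3$ is connected, since $\Sigma_3$ lies in finitely many subspaces of codimension three. Hence $B\equiv0$, contrary to (7). ∎

Thus (4) has the smallest singular set among the mixed penalty functions that serve all positive multiplier vectors. To go further, we have to return to exterior functions.

**3. EAF with a prescribed singular set.** Let $\Sigma$ be a closed cone, not necessarily convex, with $0\in\Sigma\subsetneq K$. Let $d(z)$ be the distance from $z$ to $\Sigma$. For $w\ge0$ put

$$\tau(w)=\inf_{z\in K\setminus\Sigma}\frac{\langle w,-z\rangle}{d(z)}.$$

This is the polar function of $-d$ on $K\setminus\Sigma$ in the sense of Evtushenko and Zhadan. For $\lambda>0$ and $w\ne0$ define

$$\bar y_\lambda(w)=\max\left\{\|w\|,\ \frac{\|w\|^2}{2\lambda\tau(w)}\right\},\tag{8}$$

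with $\bar y_\lambda(w)=\infty$ if $\tau(w)=0$. For a mapping $\Phi$ we write

$$\operatorname{lip}\Phi(z)=\limsup_{z'\to z}\frac{\|\Phi(z')-\Phi(z)\|}{\|z'-z\|}.$$

We consider two conditions on $B$:

a) $B$ is Lipschitz with constant 1;

b) $B$ has a locally Lipschitz gradient on $R^m\setminus\Sigma$, and $\operatorname{lip}\nabla B(z)\le\kappa/d(z)$ there.

Condition a) fixes the scale of $y$. For a twice differentiable function, the bound in b) reads $\|\nabla^2B\|\le\kappa/d$. Both conditions are preserved when $B(z)$ is replaced by $tB(z/t)$, $t>0$.

**Theorem 2.** *Let $B$ be admissible and satisfy a) and b) with $\kappa>0$. Then*

$$\left|y_1^{-1/2}-y_2^{-1/2}\right|\le\bar y_{\kappa+1}(w)^{-1/2}\quad\forall y_1,y_2\in Y(B,w).\tag{9}$$

*In particular, if $Y(B,w)$ is unbounded, then $\inf Y(B,w)\ge\bar y_{\kappa+1}(w)$.*

**Proof.** Let $y\in Y(B,w)$. From a) and (7) with $z=w$ we get $y\ge\|w\|$. So the left side of (9) is at most $\|w\|^{-1/2}$.

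Fix $z\in K\setminus\Sigma$ and put $\delta=d(z)$, $t=\langle w,-z\rangle/\delta$ and $p=\nabla B(z)$. Write $w/y-p=ah$, where $\|h\|=1$ and $0\le a\le2$. The function

$$\eta(s)=B(z+sh)-\langle w/y,z+sh\rangle$$

is nonnegative by (7). It satisfies $\eta(0)\le t\delta/y$ and $\eta'(0)=-a$. Since $d(z+sh)\ge\delta-s$, condition b) gives

$$\eta'(s)\le-a+\kappa\ln\frac{\delta}{\delta-s},\qquad0\le s<\delta.$$

Put $b=a/\kappa$ and integrate from $0$ to $\delta(1-e^{-b})$. We obtain

$$0\le t\delta/y-\kappa\delta\,(b-1+e^{-b}).$$

The function $(2+b)e^{-b}+b-2$ vanishes at $0$ and is nondecreasing, so $b-1+e^{-b}\ge b^2/(2+b)$. Consequently

$$\frac ty\ge\frac{a^2}{2\kappa+a}\ge\frac{a^2}{2(\kappa+1)},$$

that is, $\|w/y-p\|\le\sqrt{2(\kappa+1)t/y}$.

The vector $p$ does not depend on $y$. By the triangle inequality,

$$\|w\|\left|y_1^{-1}-y_2^{-1}\right|\le\sqrt{2(\kappa+1)t}\,\left(y_1^{-1/2}+y_2^{-1/2}\right).$$

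Dividing by the last factor and taking the infimum over $z$ proves (9). For the last assertion, let $y_2\to\infty$. ∎

To approach this bound we take (8) as the polar function of a penalty:

$$B_\lambda(z)=\max_{u\in C_\lambda}\langle u,z\rangle,\qquad C_\lambda=\{u\ge0\mid\|u\|\le1,\ \|u\|^2\le2\lambda\tau(u)\}.\tag{10}$$

The next proof adapts the familiar connection between strongly convex sets and smooth support functions (see, e.g., Vial, 1982).

**Theorem 3.** *The function $B_\lambda$ is a convex, positively homogeneous, componentwise nondecreasing, strict exterior penalty function. It satisfies a) and b) with $\kappa=\lambda+1$. If $\tau(w_*)>0$, then (3) with $B=B_\lambda$ is an EAF for every $y>\bar y_\lambda(w_*)$.*

**Proof.** The set $C_\lambda$ is described by the convex inequalities $\|u\|^2\le1$ and $\Psi(u)\le0$, where

$$\Psi(u)=\max_{\zeta\in K,\ \|\zeta\|=1}\left\{\langle u,\zeta\rangle+\frac{d(\zeta)}{2\lambda}\|u\|^2\right\}.$$

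It is a compact convex subset of $R^m_+$ that contains $0$ and lies in the unit ball. Hence $B_\lambda$ is convex, homogeneous, nondecreasing and nonnegative. It vanishes on $K$ and satisfies a).

Let $u$ be any maximizer in (10). Slater's condition holds at $(\varepsilon,\dots,\varepsilon)$ for small $\varepsilon>0$. The subdifferential $\partial\Psi(u)$ is the convex hull of the vectors $\zeta+d(\zeta)u/\lambda$ with maximizing $\zeta$. Since $d$ is positively homogeneous, the Kuhn–Tucker conditions give $\alpha\ge0$ and finitely many $\zeta_j\in K$ such that

$$z=\alpha u+\sum_j\left(\zeta_j+\frac{d(\zeta_j)}{\lambda}u\right),\qquad\alpha\|u\|^2=\alpha,\qquad\langle u,\zeta_j\rangle+\frac{d(\zeta_j)}{2\lambda}\|u\|^2=0.$$

Put $\zeta=\sum_j\zeta_j\in K$, $\rho=\sum_jd(\zeta_j)$ and $\mu=\alpha+\rho/\lambda$. Then $z=\zeta+\mu u$. If $B_\lambda(z)=0$, we may take $u=0$ and conclude that $z\in K$. So $B_\lambda$ is a strict exterior penalty function.

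We claim that

$$\langle u-v,z\rangle\ge\frac{d(z)}{2(\lambda+1)}\|u-v\|^2\quad\forall v\in C_\lambda.\tag{11}$$

If $u=0$, then $z\in K$, and (11) follows from $\Psi(v)\le0$. Let $u\ne0$. Every $v\in C_\lambda$ satisfies $\langle v,\zeta\rangle+\mu\|v\|^2/2\le\alpha/2$, with equality for $v=u$. Therefore

$$\langle u-v,z\rangle\ge\frac\mu2\left(\|v\|^2-\|u\|^2\right)+\mu\langle u-v,u\rangle=\frac\mu2\|u-v\|^2.$$

Moreover,

$$\langle u,\zeta\rangle+\frac{d(\zeta)}{2\lambda}\|u\|^2\le0=\langle u,\zeta\rangle+\frac{\rho}{2\lambda}\|u\|^2,$$

so $d(\zeta)\le\rho\le\lambda\mu$. Hence $d(z)\le d(\zeta)+\mu\|u\|\le(\lambda+1)\mu$, and (11) is proved.

For $z\notin\Sigma$, inequality (11) shows that the maximizer is unique. It is therefore the gradient of $B_\lambda$. Adding the inequalities (11) for two points $z,z'\notin\Sigma$ and using the Cauchy–Schwarz inequality, we get

$$\|\nabla B_\lambda(z)-\nabla B_\lambda(z')\|\le\frac{2(\lambda+1)}{d(z)+d(z')}\|z-z'\|.$$

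This implies b). Finally, $w_*/\bar y_\lambda(w_*)\in C_\lambda$, so (5) holds with $y_0=\bar y_\lambda(w_*)$. ∎

For $\kappa>1$ we have

$$\bar y_{\kappa-1}(w)\le\frac{\kappa+1}{\kappa-1}\,\bar y_{\kappa+1}(w).$$

Thus the single function $B_{\kappa-1}$ meets the bound of Theorem 2 within this factor for all $w$ at once. The comparison includes nonconvex functions and functions designed for one particular $w$. The factor does not depend on $m$ or $\Sigma$.

Now take $\Sigma=\Sigma_k$ and put $T_j(w)=w_{(j)}+\dots+w_{(m)}$. Then

$$\tau(w)=\min_{1\le j\le k}\frac{T_j(w)}{\sqrt{k-j+1}},\qquad w_{(k)}\le\tau(w)\le T_k(w).\tag{12}$$

Indeed, by the rearrangement inequality we may assume that the components of $w$ decrease and those of $-z$ increase. Then $-z=\sum_ja_j\chi_{\{j,\dots,m\}}$ with $a_j\ge0$, and

$$\langle w,-z\rangle=\sum_ja_jT_j(w),\qquad d(z)=\|(z_1,\dots,z_k)\|\le\sum_{j\le k}a_j\sqrt{k-j+1}.$$

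The last inequality is an equality when only one $a_j$ is nonzero. This proves the formula, and the bounds follow from it.

So $\tau(w_*)>0$ precisely when at least $k$ multipliers are positive. By Theorems 1 and 3, the singular set of $B_\lambda$ is exactly $\Sigma_k$, and it is the smallest possible for this class of problems. If $f$ and $g$ are differentiable, then $H$ is differentiable at every infeasible point and at every feasible point with fewer than $k$ active constraints. If $f$ and the $g_i$ are convex, so is $H$.

For example, suppose that $w_*$ has $N$ positive components, all equal, and that $k\le3N/4$. Since $(N-k+i)/\sqrt i\ge2\sqrt{N-k}\ge\sqrt N$ for $i\ge1$, formula (12) gives $\tau(w_*)\ge\|w_*\|$. Hence $B_{1/2}$ is exact for all $y>\|w_*\|$. This is the same threshold as for $\|z_+\|$, although the codimension of the singular set has risen from 1 to $k$.

**4. EAF of higher smoothness.** In this section $\Sigma=\Sigma_k$. By Theorem 1, for $k\ge3$ the multiples of one function analytic off $\Sigma_k$ cannot serve all positive multiplier vectors. A second parameter removes this obstacle. For $q>0$ put

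$$\varphi_q(t)=(q+1)t^{q/(q+1)}-qt,\qquad t\ge0.$$

This concave function vanishes at $0$, has maximum $\varphi_q(1)=1$, and tends to $-\infty$ as $t\to\infty$. Define

$$E_q(z)=\max_{u\in U_q}\langle u,z\rangle,\qquad U_q=\Big\{u\ge0\ \Big|\ \sum_i\varphi_q(u_i)\ge k-\tfrac12\Big\}.$$

The set $U_q$ is a divergence ball. The reduction of such support functions to a scalar problem is standard in robust optimization (Ben-Tal et al., 2013). Here the choice of the radius determines the singular set.

**Theorem 4.** *The function $E_q$ is admissible, convex, nondecreasing and real analytic off $\Sigma_k$. With $B=E_q$, the function (3) is an EAF whenever*

$$\sum_i\varphi_q(w_{*i}/y)>k-\tfrac12.\tag{13}$$

*If $w_*$ has at least $k$ positive components, then for each $y>0$ this holds for all sufficiently small $q$.*

**Proof.** The first three properties hold because $U_q$ is a nonempty compact subset of $R^m_+$. Let $z\notin\Sigma_k$ and $\mu>\mu_0=\max(0,z_1,\dots,z_m)/q$. The function $z_it+\mu\varphi_q(t)$ is maximized over $t\ge0$ at

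$$u_i=\left(1-\frac{z_i}{q\mu}\right)^{-q-1}.$$

For $S(z,\mu)=\sum_i\varphi_q(u_i)$ we have

$$\frac{\partial S}{\partial\mu}=\frac{q+1}{q\mu^3}\sum_iz_i^2\left(1-\frac{z_i}{q\mu}\right)^{-q-2}>0.\tag{14}$$

As $\mu\to\infty$, $S$ tends to $m$. As $\mu\downarrow\mu_0$, it tends to $-\infty$ if $z\notin K$. If $z\in K$, it tends to the number of zero components of $z$, which is at most $k-1$. Hence the equation $S=k-\frac12$ has a unique root $\mu(z)$, and this root is analytic.

At the root, $u\in U_q$, and every $v\in U_q$ satisfies

$$\langle v,z\rangle+\mu(k-\tfrac12)\le\langle v,z\rangle+\mu\sum_i\varphi_q(v_i)\le\langle u,z\rangle+\mu(k-\tfrac12).$$

So $E_q(z)=\langle u,z\rangle$ is analytic and $\nabla E_q=u>0$. In particular, $E_q<0$ on $K\setminus\Sigma_k$.

Under (13), the set $U_q$ contains a neighbourhood of $w_*/y$ in $R^m_+$. Thus $H\ge f+\langle w_*,g\rangle\ge f_*$ everywhere, while $H\le f_*$ on $X_*$. If $H(x,y)=f_*$, then $w_*/y$ maximizes $\langle\cdot,g(x)\rangle$ over that neighbourhood. This forces $g(x)\le0$ and $\langle w_*,g(x)\rangle=0$, so $x\in X_*$.

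The last assertion holds because $\varphi_q(t)\to1$ as $q\to0$ for each $t>0$. ∎

We next turn $E=E_1$ into an exterior penalty function. Let $\theta:R\to R$ be convex, zero for $t\le0$ and positive for $t>0$, with $\theta(t)/t\to\infty$ as $t\to\infty$. Put

$$P_\theta(z)=\inf_{s>0}\max\Big\{E(z)+s,\ s\sum_i\theta(z_i/s)\Big\}.\tag{15}$$

**Theorem 5.** *Let $\theta\in C^l$, $1\le l\le\infty$. Then $P_\theta$ is a convex, positively homogeneous, nondecreasing, strict exterior penalty function of class $C^l$ off $\Sigma_k$. If $w_*$ has at least $k$ positive components, then (3) with $B=P_\theta$ is an EAF for all sufficiently large $y$.*

**Proof.** Both functions under the maximum are convex and homogeneous in $(z,s)$ and nondecreasing in $z$. These properties pass to $P_\theta$. Also $P_\theta=0$ on $K$.

Let $z\notin\Sigma_k$ and put

$$G(z,s)=E(z)+s-s\sum_i\theta(z_i/s).$$

By convexity of $\theta$, the function $s\theta(z_i/s)$ is nonincreasing in $s$, so $\partial G/\partial s\ge1$. For small $s$ we have $G<0$. This follows from $E(z)<0$ if $z\in K$, and from the growth of $\theta$ otherwise. Hence $G$ has a unique root $s(z)>0$, and this root is of class $C^l$. The infimum (15) is attained there, so

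$$P_\theta(z)=E(z)+s(z)=s(z)\sum_i\theta(z_i/s(z)).\tag{16}$$

This proves smoothness, as well as positivity outside $K$.

Let $I$ index the $k$ largest components of $w_*$. Put $\delta=(w_*)_{(k)}>0$, $v=w_*-\delta\chi_I\ge0$ and

$$\gamma(\beta)=\sum_i\sup_t\,\big(v_it-\beta\theta(t)\big).$$

Since $\theta(t)\ge t\theta(\varepsilon)/\varepsilon$ for $t\ge\varepsilon>0$, we have $\gamma(\beta)\to0$ as $\beta\to\infty$. Choose $\beta>0$ with $\gamma(\beta)\le\delta$. As $\chi_I\in U_1$, for every $s>0$ we get

$$\delta(E(z)+s)+\beta s\sum_i\theta(z_i/s)\ge\delta\langle\chi_I,z\rangle+\delta s+\langle v,z\rangle-s\gamma(\beta)\ge\langle w_*,z\rangle.$$

Thus (5) holds with $y_0=\delta+\beta$. ∎

The choice $\theta(t)=t^2e^{-1/t}$ for $t>0$ gives a penalty function that is infinitely differentiable off $\Sigma_k$. To measure the cost of a finite order $r\ge2$ of smoothness, we replace b) by the following condition:

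c) $B\in C^{r-1}$ off $\Sigma_k$, the derivative $D^{r-1}B$ is locally Lipschitz there, and $\operatorname{lip}D^{r-1}B(z)\le\kappa\,d(z)^{1-r}$.

**Theorem 6.** *Let $r\ge2$ be an integer, $w\ge0$ and $w_{(k)}>0$.*

*i) If $B$ vanishes on $K$ and satisfies a) and c) with $\kappa\ge1$, then*

$$y\ge\frac{1}{\kappa(4m)^{r-1}}\,\frac{\|w\|^r}{w_{(k)}^{\,r-1}}\quad\forall y\in Y(B,w).$$

*ii) For $\theta(t)=t_+^r/r$, a positive multiple of $P_\theta$ satisfies a) and c). For every problem with $w_*=w$, it gives an EAF for all $y>c\,\|w\|^r/w_{(k)}^{\,r-1}$. The multiple and the constants $\kappa$ and $c$ depend only on $m$, $k$ and $r$.*

**Proof.** i) Order the components of $w$ decreasingly. Put $T=T_k(w)\le mw_{(k)}$ and $z=-\chi_{\{k,\dots,m\}}$. Then $d(z)=1$. All derivatives of $B$ up to order $r-1$ vanish at $z$, since $z$ is a limit of interior points of $K$. For $0<t\le1/2$, inequality (7) and Taylor's formula give

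$$t\|w\|-T\le yB(z+tw/\|w\|)\le y\kappa2^{r-1}t^r/r!\le y\kappa t^r.$$

If $T\le\|w\|/4$, take $t=2T/\|w\|$. Otherwise use $y\ge\|w\|$. In both cases $y\ge\|w\|^r/(\kappa(4T)^{r-1})$.

ii) Below, $c$ denotes various positive constants depending only on $m$, $k$ and $r$. For this $\theta$ we have $\gamma(\beta)\le(\|w\|_1^r/\beta)^{1/(r-1)}$. In the preceding proof we can therefore take $\beta=\|w\|_1^r/w_{(k)}^{\,r-1}\ge\delta$, which gives the threshold. A finite convex homogeneous function is Lipschitz, so a) holds after scaling. It remains to verify c).

We first estimate $E$. Every $u\in U_1$ has at least $k$ positive components. By compactness, $u_{(k)}\ge\delta_0>0$ on $U_1$. By (12), $E\le-\delta_0d$ on $K$. Hence, for all $z$,

$$E(z)\le E(z_-)+E(z_+)\le-\delta_0d(z)+c\|z_+\|.\tag{17}$$

Consider the points $z\notin\Sigma_k$ with $\mu(z)=1$, in the notation of Theorem 4 with $q=1$. The numbers $(1-z_i)^{-1}=\sqrt{u_i}$ are bounded there. So are all partial derivatives of $u_i$ and $S$ in $(z,\mu)$ up to order $r$. By (14),

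$$\partial S/\partial\mu=2\sum_i\sqrt{u_i}\,(\sqrt{u_i}-1)^2.$$

This sum vanishes only at vectors with components 0 and 1. No such vector lies in the compact set $\{u\ge0\mid\sum_i\varphi_1(u_i)=k-\frac12\}$, so the sum is bounded away from zero. Implicit differentiation now bounds the derivatives of $E$ of orders $1,\dots,r$ at these points.

At the same points all $z_i<1$, and at least $k$ components satisfy $z_i\ge1-\delta_0^{-1/2}$. Hence $d(z)\le c$. Since $\mu$, $E$ and $d$ are positively homogeneous, we obtain

$$\|D^jE(z)\|\le c\,d(z)^{1-j},\qquad1\le j\le r,\quad z\notin\Sigma_k.\tag{18}$$

By homogeneity it suffices to verify c) when $d(z)=1$, and then $\|z_+\|\le1$. By (16) and (17), the root $s=s(z)$ satisfies

$$0\le\frac{\|z_+\|_r^r}{rs^{r-1}}\le s+c\|z_+\|-\delta_0.$$

Dividing by $s$ and using $r\ge2$, we find $\|z_+\|\le cs$. The same inequality then gives $s\ge1/c$.

Together with (18), this bounds the derivatives of $G$ of orders $1,\dots,r-1$ at $(z,s(z))$. It also bounds the local Lipschitz constants of those of order $r-1$. Since $\partial G/\partial s\ge1$, implicit differentiation gives bounds of the same kind for $s(z)$, and hence for $P_\theta=E+s$. ∎

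Up to constants, each further derivative therefore multiplies the least threshold by $\|w\|/w_{(k)}$.

**5. Problems with a vertex solution.** Let $g(x)=Ax-b$, where $A$ has rank $n$. Let $\Sigma_A$ be the set of all $z\in K$ for which the rows of $A$ with $z_i=0$ span $R^n$. It is a union of faces of $K$, and $g(x)\in\Sigma_A$ exactly when $x$ is a vertex of $X$.

**Corollary.** *Let $B_\lambda$ be constructed from $\Sigma_A$. If $f$ is linear and has a unique minimizer on $X$, then (3) is a convex EAF for all sufficiently large $y$. It has a locally Lipschitz gradient everywhere except at the vertices of $X$.*

**Proof.** A solvable linear program has a strictly complementary primal-dual pair of solutions (Goldman and Tucker, 1956). Since $x_*$ is unique, we can choose $w_*$ positive on the whole active set $I$ of the vertex $x_*$. For $z\in K$ we have

$$d(z)\le\|z_I\|\le\langle w_*,-z\rangle\big/\min_{i\in I}w_{*i}.$$

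So $\tau(w_*)>0$, and Theorem 3 applies. ∎

Degenerate vertices are allowed here. No penalty serving all such $f$ can be differentiable at a vertex. Indeed, each vertex is the unique minimizer of some nonconstant linear $f$, and stationarity of $H$ for two values of $y$ would give $\nabla f=0$.

When the solution is an isolated singular point, line search methods for smooth functions can be applied near it.

**Theorem 7.** *Let $f$ and the $g_i$ be convex with locally Lipschitz gradients. Suppose that exactly $n$ constraints are active at $x_*$, with linearly independent gradients and positive multipliers. Let $\Sigma=\Sigma_n$, $B=B_\lambda$ and $y>\bar y_\lambda(w_*)$. Then steepest descent and cyclic coordinate descent, applied to $H$ with exact line searches, converge R-linearly to $x_*$ from every sufficiently close starting point.*

**Proof.** Let $I$ be the active set. Near $x_*$ we have $d(g(x))=\|g_I(x)\|$, and this quantity lies between positive multiples of $\|x-x_*\|$. The function (12) is continuous, so $C_\lambda$ contains $w_*/y+v$ for all small $v$ supported on $I$. With (2), this gives

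$$c_1\|x-x_*\|\le H(x,y)-f_*\le c_2\|x-x_*\|$$

near $x_*$, where $c_1>0$.

For $x\ne x_*$ near $x_*$, the gradient $\nabla H$ is bounded, and $\operatorname{lip}\nabla H(x)\le c_3/\|x-x_*\|$ by b). Consider the convex function $F=(H-f_*)^2$. Its gradient $2(H-f_*)\nabla H$ has bounded local Lipschitz constants and tends to $0=\nabla F(x_*)$. So $\nabla F$ is Lipschitz, with some constant $L$, in a ball around $x_*$. Convexity gives $F\le\|\nabla F\|\,\|x-x_*\|$, and hence $\|\nabla F\|^2\ge c_1^2F$ in this ball.

Start in a sublevel set contained in the concentric ball of one third of the radius. Each method generates the same points for $H$ and $F$. A steepest descent step decreases $F$ by at least $\|\nabla F\|^2/(2L)$.

Let $x^0,\dots,x^n$ be one cycle of coordinate descent. Then $\partial_jF(x^j)=0$, and the standard inequality for smooth convex functions gives

$$F(x^{j-1})-F(x^j)\ge\|\nabla F(x^{j-1})-\nabla F(x^j)\|^2/(2L).$$

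Since $|\partial_jF(x^0)|\le\sum_l\|\nabla F(x^{l-1})-\nabla F(x^l)\|$, it follows that

$$\|\nabla F(x^0)\|^2\le2Ln^2\big(F(x^0)-F(x^n)\big).$$

In both cases $F$ decreases geometrically, and $\|x-x_*\|^2\le F(x)/c_1^2$. ∎

The smallest singular set is needed for this conclusion. Let $m=n$, and let $B$ be admissible, convex, positively homogeneous and singular at some $z\ne0$. Take $w>0$ and $y\in Y(B,w)$. The function $yB-\langle w,\cdot\rangle$ has distinct subgradients $p,p'$ at $z$ with $\langle p,z\rangle=\langle p',z\rangle>0$. They are linearly independent, so there is a basis of vectors $h$ with $\langle p,h\rangle>0>\langle p',h\rangle$. If (6) is written in this basis, coordinate descent stops at every nonoptimal point $tz$, $t>0$. This applies to $\|z_+\|_p$ for $n\ge2$ and to (4) for $n\ge3$.

**6. Summary and concluding remarks.** For problems with at least $k$ positive multipliers, the smallest singular set of an admissible penalty function in (3) is $\Sigma_k$. It is attained by convex functions that use only the values of the constraints. Under conditions a) and b), the least worst-case threshold lies between $\bar y_{\kappa+1}(w)$ and $\bar y_{\kappa-1}(w)$.

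To use $\Sigma_k$, one needs a lower bound $k$ on the number of positive multipliers. Evaluating $B_\lambda$ requires solving a convex problem in $m$ variables, while $E_q$ requires one monotone scalar equation and $P_\theta$ requires two. The convergence result is local, and we have made no numerical tests. The best dependence of the constants in Theorem 6 on $m$ remains open for $r\ge3$.
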